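# Pressure-level locking in weak Galerkin poroelasticity and its parameter-free correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a clamped poroelastic body, the inherent identity $\int_\Omega\nabla\cdot\mathbf u=0$ fixes the mean of the solid pressure but not the mean, or *level*, of the fluid pressure. The selection of this level is studied for Biot's model with a drained boundary, discretized by the lowest-order weak Galerkin method and the implicit Euler scheme. The coefficients are constant, the fluid source is uniform in space, the mesh is quasi-uniform, and the domain is a convex polygon, or a convex polyhedron satisfying the usual locking-free regularity estimate. For small permeability, the exact level is governed by an Abel equation. The scheme follows a different, mesh-dependent law: with zero storage and an unresolved drainage layer, it can converge to a pressure that is wrong throughout the domain. Apart from this one constant, the spatial error is $\mathcal O(h^{1/2})$ in terms of the data alone, uniformly in all material parameters and the time step. An explicit bound is given for the constant, and it is sharp up to $\mathcal O(h^{1/2})$ in the first time step for nearly incompressible solids. A scalar postprocessing based on the discrete undrained pressure makes the full $L^2$ error $\mathcal O(h^{1/2})$, the best uniform order possible for piecewise constants.

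**Keywords:** Poroelasticity, Locking, Inherent identity, Boundary layer, Weak Galerkin.

**Mathematics Subject Classification (2020):** 65M60, 65M15, 35B25, 74F10

## 1 Introduction

This paper concerns the mean value of the fluid pressure computed by locking-free discretizations of linear poroelasticity. Let $\Omega\subset\mathbb R^d$, $d=2,3$, be a bounded convex polytope. Biot's model for a clamped and drained body reads
$$
\begin{cases}
-\nabla\cdot\big(2\mu\varepsilon(\mathbf u)+\lambda(\nabla\cdot\mathbf u)\mathbf I\big)+\alpha\nabla p=\mathbf f&\text{in }\Omega,\\
\partial_t(\alpha\nabla\cdot\mathbf u+c_0p)-\kappa\Delta p=s&\text{in }\Omega,\\
\mathbf u=0,\quad p=p_D&\text{on }\partial\Omega,
\end{cases}\tag{1.1}
$$
with zero initial values and constants $\mu,\alpha,\kappa>0$ and $\lambda,c_0\ge0$. We assume that $\mathbf f(t)\in L^2(\Omega)^d$, $p_D(t)\in H^2(\Omega)$, and that $s$ depends on $t$ only. After rescaling we may take $\mu=\alpha=1$. With $t_n=n\Delta t$, set
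$$
\epsilon=\frac1{\lambda+1},\qquad m=c_0+\frac1{\lambda+2},\qquad\theta=\frac{c_0}m,\qquad\ell_n=\sqrt{\frac{\kappa t_n}m}.
$$
The length $\ell_n$ is the width of the drainage layer at time $t_n$. We write $\langle q\rangle$ for the mean of $q$ over $\Omega$, put $\Pi q=q-\langle q\rangle$, and call $\langle p\rangle$ the pressure level.

Two kinds of locking are well known for (1.1): Poisson locking for large $\lambda$, and pressure oscillations for small $c_0$ and $\kappa\Delta t$ [17]. Many discretizations have been designed against them [8, 10, 11], among them the lowest-order weak Galerkin (WG) method [16]. Their error bounds involve higher norms of the solution, which blow up when a thin drainage layer forms. Khan and Zanotti [6] proved robust quasi-optimality for one time step with the boundary conditions considered here, in a norm that sees the level only through $\kappa^{1/2}\nabla p$ and $c_0p$. Kreuzer and Zanotti [7] treated the time-dependent problem. For a clamped body with $c_0=0$, they build $\langle p\rangle=0$ into the pressure space.

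Huang and Wang [4] observed that the WG solid pressure $-\nabla_w\cdot\mathbf u_h$ always has mean zero, and they used this inherent identity to remove a near singularity from the linear system. A constant fluid pressure exerts no force on a clamped solid, so this identity and the resulting regularization do not involve it. When $c_0$ and $\kappa$ are small, almost nothing else in the system does either. This suggests a question: **what fixes the level of the fluid pressure, and does the scheme compute it correctly?**

Our aim is to answer this question. All errors are measured against the implicit Euler solution $(\mathbf u^n,p^n)$ that is exact in space, and all constants are independent of $\lambda$, $c_0$, $\kappa$, $\Delta t$, and $n$. Meshes are quasi-uniform, and for $d=3$ we assume the regularity estimate (R) of Section 2.

1. The exact level is determined, up to $\mathcal O(\ell_n^{1/2})$, by a scalar Abel equation (Theorem 3.1).
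2. The WG displacement and the mean-free part of the WG pressure have error $\mathcal O(h^{1/2})$. For loads switched on in the first step, the level has error $\mathcal O(\mathcal E(\ell_n)+h^{1/2})$ (Theorem 4.1), where
$$
\mathcal E(L)=\frac{h^2L}{(L+h)\big(\theta(L+h)+L^2\big)}.\tag{1.2}
$$
3. The term $\mathcal E$ is attained, up to a constant factor, in the first step on every sufficiently fine mesh if $\lambda$ is large and $\ell_1\le h^{3/4}$ (Theorem 5.1). It is at least of order one when $\theta\le\ell_1\le h$. For $d=2$, $c_0=0$, $s=0$, and uniformly refined meshes, we compute the limit of the scheme as $h\to0$ and $\ell_n/h\to0$; in general it is wrong (Theorem 5.2).
4. Adding one computable number to the pressure at each step reduces the full $L^2$ error to $\mathcal O(h^{1/2})$ (Theorem 4.2). This order is optimal.

Several ingredients are classical. The $\sqrt t$ drainage law behind the Abel equation is Terzaghi's [13], and Vermeer and Verruijt [15] showed that unresolved layers cause oscillations near a drained boundary. For scalar reaction–diffusion problems, Schatz and Wahlbin [12] obtained the uniform order $h^{1/2}$ and showed that the effect of a layer stays local. In (1.1), by contrast, the volume constraint carries the layer error into the whole domain. Time is handled by Lubich's convolution quadrature argument [9]. To our knowledge, neither this form of locking nor a correction for it has been described before.

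Section 2 describes the scheme and reduces it to a stationary pressure problem. Section 3 derives the law for the exact level, and Section 4 contains the convergence analysis and the correction. Lower bounds and examples are given in Section 5, and conclusions in Section 6.

## 2 Weak Galerkin discretization

Let $\mathcal T_h=\{K\}$ be a shape-regular, quasi-uniform simplicial mesh of size $h\le1$. The constants $C$, $c$, and those in $\mathcal O(\cdot)$ depend only on $\Omega$ and the mesh regularity. The $L^2$ product $(\cdot,\cdot)$ is extended bilinearly to complex functions, and $\|\cdot\|_k$ is the $H^k$ norm. We use the following estimate.

**(R)** *Uniformly for $\nu\in[0,1]$, the solution $(\mathbf u,z)\in H_0^1(\Omega)^d\times L^2(\Omega)$ of $-\Delta\mathbf u+\nabla z=\mathbf f$, $\nabla\cdot\mathbf u+\nu z=0$, $\langle z\rangle=0$ satisfies $\|\mathbf u\|_2+\|z\|_1\le C\|\mathbf f\|$.*

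This holds on every convex polygon [1, 3, 5]. For $d=3$ it is an assumption.

A function $q=\{q^\circ,q^\partial\}\in W_h$ is constant on each element and on each facet, and $W_h^0$ is the subspace with $q^\partial=0$ on $\partial\Omega$. The weak gradient $\nabla_wq|_K\in RT_0(K)$ and the weak divergence are given by
$$
(\nabla_wq,\boldsymbol\tau)_K=(q^\partial,\boldsymbol\tau\cdot\mathbf n)_{\partial K}-(q^\circ,\nabla\cdot\boldsymbol\tau)_K\quad\forall\boldsymbol\tau\in RT_0(K),\qquad
\nabla_w\cdot\mathbf v|_K=\frac1{|K|}\int_{\partial K}\mathbf v^\partial\cdot\mathbf n .
$$
Let $Q_h=\{Q^\circ,Q^\partial\}$ take element and facet means. The scheme of [4, 16] starts from zero and seeks $\mathbf u_h^n\in(W_h^0)^d$ and $p_h^n\in Q_hp_D^n+W_h^0$ such that
$$
\begin{aligned}
(\nabla_w\mathbf u_h^n,\nabla_w\mathbf v)+(\epsilon^{-1}\nabla_w\cdot\mathbf u_h^n-p_h^{\circ,n},\nabla_w\cdot\mathbf v)&=(\mathbf f^n,\mathbf v^\circ),\\
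\big(\nabla_w\cdot(\mathbf u_h^n-\mathbf u_h^{n-1})+c_0(p_h^{\circ,n}-p_h^{\circ,n-1}),q^\circ\big)+\kappa\Delta t(\nabla_wp_h^n,\nabla_wq)&=\Delta t(s^n,q^\circ)
\end{aligned}\tag{2.1}
$$
for all $\mathbf v\in(W_h^0)^d$ and $q\in W_h^0$. The regularization of [4] does not change this solution.

By the definitions, $\nabla_wQ_hq$ is the elementwise $L^2$ projection of $\nabla q$ onto $RT_0$, and $\nabla_w\cdot Q_h\mathbf v=Q^\circ\nabla\cdot\mathbf v$. If $I_h$ is the Raviart–Thomas interpolant, then
$$
\|\nabla_wq\|^2\le\frac Ch\sum_K\|q^\circ-q^\partial\|_{\partial K}^2\quad(q\in W_h),\qquad
(I_h\boldsymbol\tau,\nabla_wq)=-(\nabla\cdot\boldsymbol\tau,q^\circ)\quad(q\in W_h^0,\ \boldsymbol\tau\in H^1).\tag{2.2}
$$
The second relation implies $\|q^\circ\|\le C\|\nabla_wq\|$ on $W_h^0$.

We next eliminate the displacement. For $q\in L^2(\Omega)$, let $Sq=\nabla\cdot\mathbf v$, where $\mathbf v\in H_0^1(\Omega)^d$ solves $(\nabla\mathbf v,\nabla\mathbf v')=(q,\nabla\cdot\mathbf v')$ for all $\mathbf v'\in H_0^1(\Omega)^d$. Let $S_hq=\nabla_w\cdot\mathbf v_h$ be its WG analogue. Both operators are symmetric and vanish on constants. If $\beta$ is the inf-sup constant of $\Omega$, then $\beta^2\le S\le1$ on mean-free functions. The properties of $Q_h$ give $\beta^2\le S_h\le d$ on mean-free piecewise constants. Define
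$$
\mathcal B=(1+\epsilon)S(\epsilon+S)^{-1},\qquad\mathcal M=\theta+(1-\theta)\mathcal B,\qquad[q]^2=((I-S)q,\bar q),
$$
$$
\mathcal B_h=(1+\epsilon)S_h(\epsilon+S_h)^{-1},\qquad\mathcal M_h=\theta Q^\circ+(1-\theta)\mathcal B_h,\qquad\mathcal D=\mathcal M_h-\mathcal M .
$$
The operators $\mathcal M$ and $\mathcal M_h$ multiply constants by $\theta$ and have spectrum in $[\beta^2,2]$ on the respective mean-free spaces. Moreover,
$$
I-\mathcal B=\epsilon(\epsilon+S)^{-1}(I-S),\qquad0\le I-\mathcal M\le I-S.\tag{2.3}
$$

The *undrained pressure* $p_U$ is the mean-free pressure obtained by solving the momentum equation together with $\nabla\cdot\mathbf u+c_0p=0$. Its WG analogue is $p_{U,h}$. Neither depends on $\kappa$ or $\Delta t$. Subtracting the undrained solution from any solution of the momentum equation gives
$$
\nabla\cdot\mathbf u+c_0p=m\mathcal M(p-p_U),\qquad\nabla_w\cdot\mathbf u_h+c_0p_h^\circ=m\mathcal M_h(p_h^\circ-p_{U,h}).\tag{2.4}
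$$

**Lemma 2.1.** *For $q,q'\in H^1(\Omega)$,*
$$
\|p_U\|_1+h^{-1}\|p_U-p_{U,h}\|\le C\|\mathbf f\|,\qquad\|\nabla\mathcal Mq\|+h^{-1}\|\mathcal Dq\|\le C\|\nabla q\|,\tag{2.5}
$$
$$
|(\mathcal Dq,q')|\le Ch\|\nabla q\|\big(h\|\nabla q'\|+[q']\big).\tag{2.6}
$$
*If $(\mathbf u,p)$ and $(\mathbf u_h,p_h^\circ)$ satisfy the exact and discrete momentum equations, then*
$$
\|\nabla\mathbf u-\nabla_w\mathbf u_h\|\le C\big(h\|\mathbf f\|+h\|\nabla q\|+\|\Pi(p-q)\|+\|\Pi(p_h^\circ-q)\|\big).\tag{2.7}
$$

*Proof.* We may take $q$ real and mean-free. Consider
$$
(\nabla\mathbf u,\nabla\mathbf v)-(z+q,\nabla\cdot\mathbf v)=(\mathbf f,\mathbf v),\qquad\nabla\cdot\mathbf u+\nu z=0,\qquad\langle z\rangle=0,
$$
and its WG analogue. Put $\Sigma=\nabla\mathbf u-(z+q)\mathbf I$. By (2.2), the errors $\mathbf e=Q_h\mathbf u-\mathbf u_h$ and $e_z=Q^\circ z-z_h$ satisfy $\nabla_w\cdot\mathbf e+\nu e_z=0$ and
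$$
(\nabla_w\mathbf e,\nabla_w\mathbf v)-(e_z,\nabla_w\cdot\mathbf v)=\big(\nabla\mathbf u-Q^\circ(z+q)\mathbf I-I_h\Sigma,\nabla_w\mathbf v\big).
$$
Taking $\mathbf v=\mathbf e$, and then using the inf-sup condition and (R), we obtain
$$
h\|z\|_1+\|\nabla\mathbf u-\nabla_w\mathbf u_h\|+\|z-z_h\|\le Ch(\|\mathbf f\|+\|\nabla q\|).
$$
For $q=0$ and $\nu=\epsilon c_0/(\epsilon+c_0)$, we have $p_U=\epsilon z/(\epsilon+c_0)$. For $\mathbf f=0$ and $\nu=\epsilon$, we have $\mathcal Bq=-(1+\epsilon)z$. The discrete relations are the same. This proves (2.5), also with $\mathcal B$ and $\mathcal B_h-\mathcal B$ in place of $\mathcal M$ and $\mathcal D$. The case $\nu=\epsilon$ and the energy estimate for a change of pressure give (2.7).

The same argument without $z$, using the $H^2$ regularity of the Laplacian, gives $\|\nabla Sq\|\le C\|\nabla q\|$ and $\|\nabla\mathbf v-\nabla_w\mathbf v_h\|+\|(S_h-S)q\|\le Ch\|\nabla q\|$ for the fields defining $Sq$ and $S_hq$. Since $(\nabla_w\mathbf v_h,\nabla\mathbf v)=(Q^\circ q,Sq)$,
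$$
((S_h-S)q,q)=\|\nabla\mathbf v-\nabla_w\mathbf v_h\|^2-2(q-Q^\circ q,Sq)=\mathcal O(h^2\|\nabla q\|^2).
$$
Polarization yields
$$
|((S_h-S)q,q')|\le Ch^2\|\nabla q\|\|\nabla q'\|.\tag{2.8}
$$
Writing $(1+\epsilon)q'=(\epsilon+S)q'+(I-S)q'$, we find
$$
(1+\epsilon)((\mathcal B_h-\mathcal B)q,q')=\big((1+\epsilon)q-\mathcal B_hq,(S_h-S)q'\big)+\big((\mathcal B_h-\mathcal B)q,(I-S)q'\big).
$$
Split $\mathcal B_hq=\mathcal Bq+(\mathcal B_h-\mathcal B)q$ and apply the preceding bounds and $\|(I-S)q'\|\le[q']$. Together with $|(q-Q^\circ q,q')|\le Ch^2\|\nabla q\|\|\nabla q'\|$, this gives (2.6). ∎

We call the data *step data* if $\mathbf f^n=\mathbf f$ and $p_D^n=p_D$ for all $n\ge1$, $s^1=m\sigma/\Delta t$, and $s^n=0$ for $n\ge2$. For $\operatorname{Re}\ell>0$, let $p=p(\ell)$ solve
$$
\mathcal M(p-p_U)-\ell^2\Delta p=\sigma\ \text{ in }\Omega,\qquad p=p_D\ \text{ on }\partial\Omega,\tag{2.9}
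$$
whose bilinear form is $a(p,q)=(\mathcal Mp,q)+\ell^2(\nabla p,\nabla q)$. Let $p_h=p_h(\ell)\in Q_hp_D+W_h^0$ solve
$$
a_h(p_h,q):=(\mathcal M_hp_h^\circ,q^\circ)+\ell^2(\nabla_wp_h,\nabla_wq)=(\mathcal M_hp_{U,h}+\sigma,q^\circ)\quad\forall q\in W_h^0.\tag{2.10}
$$
Both problems are coercive, and their solutions are analytic in $\ell$. For an analytic function $F$, denote by $F^{[n]}$ the coefficient of $\xi^{n-1}$ in $(1-\xi)^{-1}F(\ell_1(1-\xi)^{-1/2})$. Summing the flow equation over the time steps, using (2.4), and comparing coefficients shows that $p^n=p^{[n]}$ and $p_h^n=p_h^{[n]}$.

From now on $|\arg\ell|\le3\pi/8$ and $L=|\ell|$. Then $a$ is uniformly bounded and coercive with respect to
$$
\|q\|_a^2=\|\Pi q\|^2+\theta|\langle q\rangle|^2+L^2\|\nabla q\|^2,
$$
and so is $a_h$ with respect to the analogous $\|\cdot\|_{a_h}$.

**Lemma 2.2.** *Let $F$ be analytic for $\operatorname{Re}\ell>0$, with $\|F(\ell)\|\le B(\ell_n/L)^3$ for $|\arg\ell|\le3\pi/8$ and $L\le2\ell_n$. Then $\|F^{[n]}\|\le CB$.*

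*Proof.* We have $F^{[1]}=F(\ell_1)$. For $n\ge2$, Cauchy's formula with $\zeta=n(1-\xi)$ gives
$$
F^{[n]}=\frac1{2\pi i}\int_{\mathcal C}(1-\zeta/n)^{-n}F(\ell_n\zeta^{-1/2})\frac{d\zeta}\zeta,
$$
where $\mathcal C$ is the boundary of $\{|\zeta|>1/2,\ |\arg\zeta|<3\pi/4\}$. The growth assumption justifies the deformation of the contour. On $\mathcal C$, $|1-\zeta/n|^{-n}\le C|\zeta|^{-2}$ uniformly in $n\ge2$, so the integrand is bounded by $CB|\zeta|^{-3/2}$. ∎

Step data are measured by
$$
G=G(L)=\|\mathbf f\|+\|p_D\|_2+\frac{|\sigma|}{\theta+L},
$$
and $G(L)\le2(\ell_n/L)G(\ell_n)$ for $L\le2\ell_n$. General data are sums of delayed step data. With $\mathbf f^0=0$ and $p_D^0=0$, we therefore set
$$
G^{n,k}=\|\mathbf f^k-\mathbf f^{k-1}\|+\|p_D^k-p_D^{k-1}\|_2+\frac{\Delta t|s^k|}{c_0+m\ell_{n-k+1}},\qquad G^n=\sum_{k=1}^nG^{n,k}.
$$
For $s=0$, $G^n$ is the total variation of the loads. The source term is weighted by the size of the pressure that it produces; see (5.1).

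## 3 The inherent identity for the pressure level

In this section we derive a scalar equation for $\langle p\rangle$ from the global mass balance. We first record how weakly the energy controls the level.

**Lemma 3.1.** *For $L\le1$,*
$$
|\langle q\rangle|\le CL^{-1/2}\|q\|_a\quad(q\in H_0^1(\Omega)),\qquad|\langle q^\circ\rangle|\le C(L+h)^{1/2}L^{-1}\|q\|_{a_h}\quad(q\in W_h^0).
$$

*Proof.* Let $\boldsymbol\tau=\mathbf x\,(1-\operatorname{dist}(\mathbf x,\partial\Omega)/\eta)_+$ with $0<\eta\le2$. Then $\langle\nabla\cdot\boldsymbol\tau\rangle=d$, $\|\nabla\cdot\boldsymbol\tau\|\le C\eta^{-1/2}$, $\|\boldsymbol\tau\|\le C\eta^{1/2}$, and $\|I_h\boldsymbol\tau\|\le C(\eta+h)^{1/2}$. For the first bound, take $\eta=L$ in
$$
d|\Omega|\langle q\rangle=-(\nabla\cdot\boldsymbol\tau,\Pi q)-(\boldsymbol\tau,\nabla q).
$$
For the second, take $\eta=L+h$ and use (2.2). ∎

Let $d_j$ be the distance to the hyperplane $H_j$ containing the $j$th face of $\Omega$. It is an affine function on $\Omega$. Define
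$$
\phi_j=e^{-d_j/\ell},\qquad\Phi=\sum_j\phi_j,\qquad\phi=1-\prod_j(1-\phi_j),\qquad R=\phi-\ell^2\Delta\phi .
$$
Then $\phi=1$ on $\partial\Omega$. The essential point of the next lemma is that $[\phi w]$ is much smaller than $L^{1/2}$, so that the nonlocal operator $\mathcal M$ acts on layers almost as the identity.

**Lemma 3.2.** *For $L\le1$ and $w\in H^1(\Omega)$,*
$$
\|\phi w\|+L\|\nabla(\phi w)\|\le CL^{1/2}\|w\|_1,\qquad\|\phi w\|_{L^1}+L\|w\nabla\phi\|_{L^1}\le CL\|w\|_1,\tag{3.1}
$$
$$
\|Rw\|+[\phi w]\le CL^{5/6}\|w\|_1,\qquad\|Rw\|_{L^1}+\|(\phi-\Phi)w\|_{L^1}\le CL^{5/3}\|w\|_1,\tag{3.2}
$$
$$
(w,\Phi)=\ell\int_{\partial\Omega}w+\mathcal O(L^{3/2}\|w\|_1),\qquad(1,\Phi)=\ell|\partial\Omega|+\mathcal O(L^2).\tag{3.3}
$$

*Proof.* We have $|\phi_j|\le e^{-cd_j/L}$ and $|\phi|+L|\nabla\phi|\le C\sum_j|\phi_j|$. Integrating the trace inequality over the slices $\{d_j=t\}$ gives (3.1), and the same bounds for each $\phi_j$.

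For (3.3), integrate by parts with $\phi_j=-\ell\nabla d_j\cdot\nabla\phi_j$:
$$
(w,\phi_j)=-\ell\int_{\partial\Omega}w\phi_j\nabla d_j\cdot\mathbf n+\ell(\nabla d_j\cdot\nabla w,\phi_j).
$$
The $j$th face gives the main term. On every other face, $\phi_j$ is $\mathcal O(L^{1/2})$ in $L^2$ and $\mathcal O(L)$ in $L^1$.

Put $\delta=\min_{i\ne j}(d_i+d_j)$ and $\varrho=\min(1,L/\delta)$. We claim that
$$
\|\varrho w\|\le L^{5/6}\|\delta^{-5/6}w\|\le CL^{5/6}\|w\|_1.\tag{3.4}
$$
If $H_i$ and $H_j$ are parallel, $d_i+d_j$ is a positive constant. Otherwise $d_i+d_j\ge c\operatorname{dist}(\cdot,H_i\cap H_j)$. Extend $w$ to $\mathbb R^d$. On each plane orthogonal to $H_i\cap H_j$, use Hölder's inequality with $|\mathbf x|^{-5/3}\in L^{9/8}_{\rm loc}(\mathbb R^2)$ and $H^1(\mathbb R^2)\subset L^{18}(\mathbb R^2)$. This proves (3.4).

Both $\phi-\Phi$ and $R$ are linear combinations, with bounded coefficients, of products of at least two distinct $\phi_j$. Hence $|\phi-\Phi|+|R|\le Ce^{-c\delta/L}\le C\varrho^2$. By (3.4), it remains only to bound $[\phi_jw]$.

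For $\mathbf v\in H_0^1(\Omega)^d$ we have $\|\nabla\mathbf v\|^2=\|\nabla\cdot\mathbf v\|^2+\|\nabla\times\mathbf v\|^2$, so the variational definition of $S$ gives
$$
[q]^2\le\|q-\nabla\cdot\mathbf v\|^2+\|\nabla\times\mathbf v\|^2.
$$
Take $\mathbf v=\ell(1-\phi_j)\chi_jw\nabla d_j$, where $\chi_j=\prod_{i\ne j}d_i/(d_i+d_j)$. Then
$$
|\phi_j|(1-\chi_j)+L|1-\phi_j||\nabla\chi_j|\le C\sum_{i\ne j}\frac{\min(L,d_j)}{d_i+d_j}\le C\varrho .
$$
Thus $(1-\phi_j)\chi_j$ is Lipschitz and vanishes on $\partial\Omega$, and
$$
\nabla\mathbf v=\phi_jw\,\nabla d_j\otimes\nabla d_j+\mathcal O(\varrho|w|+L|\nabla w|).
$$
The leading matrix is symmetric with trace $\phi_jw$. Hence (3.4) gives $[\phi_jw]\le CL^{5/6}\|w\|_1$. ∎

For the solution of (2.9), write
$$
A=\langle p\rangle,\qquad y=p-p_U-A,\qquad w=p_D-p_U-A.
$$
Testing with $1-\phi$ gives the mass balance
$$
(\sigma-\theta A)(1,1-\phi)=-(\mathcal My,\phi)-\ell^2(\nabla p,\nabla\phi).\tag{3.5}
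$$
Here we used $(\mathcal My,1)=0$, which expresses the inherent identity $\int_\Omega\nabla\cdot\mathbf u=0$.

**Lemma 3.3.** *If $L\ge1$, then $\|p\|_2\le CG$. If $L\le1$, then*
$$
|A|\le CG,\qquad|\sigma-\theta A|\le CGL,\qquad\|y\|+L\|\nabla y\|+L^2\|p\|_2\le CGL^{1/2},\tag{3.6}
$$
$$
\|y-\phi w\|+L\|\nabla(y-\phi w)\|+[y]\le CGL^{5/6}.\tag{3.7}
$$

*Proof.* For $L\ge1$, test with the conjugate of $p-p_D$ and use Friedrichs' inequality to get $\|p\|_1\le CG$. Equation (2.9) then bounds $\|\Delta p\|$, and hence $\|p\|_2$.

Let $L\le1$, $A_0=\sigma/(\theta+L)$, and $w_0=p_D-p_U-A_0$. The function $e=p-p_U-A_0-\phi w_0\in H_0^1(\Omega)$ satisfies
$$
a(e,q)=LA_0(1,q)-\ell^2(\nabla p_U,\nabla q)-a(\phi w_0,q).
$$
Lemma 3.1 and (3.1) give $\|e\|_a\le CGL^{1/2}$. The bounds for $A$ and $y=\Pi(e+\phi w_0)$ follow. The right-hand side of (3.5) is therefore $\mathcal O(GL)$. Since $(1,\phi)=\mathcal O(L)$ and $\sigma-\theta A=\mathcal O(G)$, we obtain $|\sigma-\theta A|\le CGL$. The $H^2$ bound follows from
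$$
\ell^2\Delta p=\mathcal My-(\sigma-\theta A).\tag{3.8}
$$

Let $\widetilde{\mathcal M}q=\mathcal Mq+(1-\theta)\langle q\rangle$. Then $\widetilde{\mathcal M}\ge\beta^2$ on all of $L^2(\Omega)$, $0\le I-\widetilde{\mathcal M}\le I-S$, and $\widetilde{\mathcal M}y=\mathcal My$. For $z=y-\phi w\in H_0^1(\Omega)$ and $q\in H_0^1(\Omega)$, integration by parts gives
$$
\begin{aligned}
(\widetilde{\mathcal M}z,q)+\ell^2(\nabla z,\nabla q)={}&\big(\sigma-\theta A+(I-\widetilde{\mathcal M})(\phi w)-Rw+\ell^2\nabla\phi\cdot\nabla w,\,q\big)\\
&-\ell^2(\nabla p_U+\phi\nabla w,\nabla q).
\end{aligned}
$$
By (3.2) and (3.6), the right-hand side is at most $CGL^{5/6}(\|q\|+L\|\nabla q\|)$ in modulus. Taking $q=\bar z$ and using $[y]\le\|z\|+[\phi w]$ proves (3.7). ∎

**Lemma 3.4.** *For $L\le1$,*
$$
(\theta|\Omega|+\ell|\partial\Omega|)A=|\Omega|\sigma+(p_D-p_U,\Phi)+\mathcal O(GL^{5/3}).\tag{3.9}
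$$

*Proof.* Since $p-p_D=y-w\in H_0^1(\Omega)$, the right-hand side of (3.5) equals
$$
-(w,\phi)+((I-\mathcal M)y,\phi)-(y-\phi w,R)+((1-\phi)w,R)-\ell^2(\nabla p_D,\nabla\phi).
$$
By (2.3), the second term is bounded by $[y][\phi]$. Thus (3.1), (3.2), and (3.7) show that the last four terms are $\mathcal O(GL^{5/3})$. By (3.2) and (3.3),
$$
(w,\phi)=(p_D-p_U,\Phi)-A\ell|\partial\Omega|+\mathcal O(GL^{5/3}).
$$
The left-hand side of (3.5) is $(\sigma-\theta A)|\Omega|+\mathcal O(GL^2)$. ∎

Let $\gamma_j=4^{-j}\binom{2j}j$ be the Taylor coefficients of $(1-\xi)^{-1/2}$.

**Theorem 3.1.** *Assume (R), and define numbers $A_\partial^n$ by*
$$
c_0|\Omega|A_\partial^n+\sqrt{m\kappa\Delta t}\sum_{k=1}^n\gamma_{n-k}\int_{\partial\Omega}(p_U^k+A_\partial^k-p_D^k)=|\Omega|\Delta t\sum_{k=1}^ns^k.\tag{3.10}
$$
*Then $\|p^n-p_U^n-A_\partial^n\|\le CG^n\ell_n^{1/2}$.*

*Proof.* For step data, $A_\partial^n=A_\partial^{[n]}$, where
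$$
A_\partial(\ell)=\frac{|\Omega|\sigma+\ell\int_{\partial\Omega}(p_D-p_U)}{\theta|\Omega|+\ell|\partial\Omega|}.
$$
The denominator has modulus at least $c(\theta+L)$. For $L\le1$, (3.3), (3.6), and (3.9) give $\|p-p_U-A_\partial\|\le CGL^{1/2}$. For $L\ge1$, each of the three terms is $\mathcal O(G)$. Apply Lemma 2.2 and superpose. ∎

Equation (3.10) is a discretized Abel equation: the injected fluid is either stored or drained through the layer. The storage competes with $\sqrt\kappa$, rather than with $\kappa$. If $c_0=0$ and $s=0$, then $A_\partial^n$ is the average of $p_D^n-p_U^n$ over $\partial\Omega$.

## 4 Convergence and correction of the level

### 4.1 Convergence analysis of the uncorrected scheme

Let $A_h=\langle p_h^\circ\rangle$, and let $\mathbf u$ and $\mathbf u_h$ be the displacements belonging to the solutions of (2.9) and (2.10). Note that $\mathcal E(L)$ is comparable to $L/(\theta+L^2/h)$ for $L\le h$, and to $h^2/(L(\theta+L))$ for $L\ge h$.

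**Lemma 4.1.** *For all $L>0$,*
$$
\|\nabla\mathbf u-\nabla_w\mathbf u_h\|+\|\Pi(p-p_h^\circ)\|\le CGh^{1/2},\qquad|A-A_h|\le CG\big(\mathcal E(L)+h^{1/2}\big).
$$

*Proof.* The displacement bound follows from the pressure bound, Lemma 3.3, and (2.7), with $q=p_U$ if $L\le h$ and $q=p$ otherwise. For the pressure we distinguish three cases.

*Case $L\le h$.* Let $p^\sharp\in W_h$ equal $p_{U,h}+A_0$ in the elements, $Q^\partial p_U+A_0$ on interior facets, and $Q^\partial p_D$ on boundary facets. Comparing it with $Q_h(p_U+A_0)$ and using (2.2) and (2.5), we get $\|\nabla_wp^\sharp\|\le CGh^{-1/2}$. Since
$$
a_h(p_h-p^\sharp,q)=LA_0(1,q^\circ)-\ell^2(\nabla_wp^\sharp,\nabla_wq),
$$
Lemma 3.1 gives
$$
\|p_h-p^\sharp\|_{a_h}\le C\big(|A_0|h^{1/2}+GLh^{-1/2}\big)\le CGh^{1/2}.\tag{4.1}
$$
With (2.5) and (3.6), this bounds $\Pi(p-p_h^\circ)$. Lemma 3.1 also gives $|A_h-A_0|\le CGh/L$, and hence $(L^2/h)|A-A_h|\le CGL$.

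Let $1_h\in W_h^0$ equal one except on boundary facets, so that $\|\nabla_w1_h\|\le Ch^{-1/2}$. Testing (2.10) with it and using (4.1) yields
$$
(\sigma-\theta A_h)|\Omega|=\ell^2(\nabla_wp_h,\nabla_w1_h)=\mathcal O(GL).
$$
By (3.6), $\theta|A-A_h|\le CGL$. Adding the two bounds gives $|A-A_h|\le CG\mathcal E(L)$.

*Case $h\le L\le1$.* By (2.2), the error $e=Q_hp-p_h\in W_h^0$ satisfies
$$
a_h(e,q)=\mathcal R(q):=(\mathcal Dy,q^\circ)+(\mathcal M_h(p_U-p_{U,h}),q^\circ)+\ell^2(\nabla p-I_h\nabla p,\nabla_wq).\tag{4.2}
$$
The first two terms involve only $\Pi q^\circ$. Hence (2.5) and (3.6) give
$$
|\mathcal R(q)|\le CGhL^{-1/2}\|q\|_{a_h},\qquad\|e\|_{a_h}+\|p-Q^\circ p\|\le CGhL^{-1/2}\le CGh^{1/2}.\tag{4.3}
$$

For the level, let $\psi$ and $\psi_h$ solve (2.9) and (2.10) with $\mathbf f=0$, $p_D=0$, and $\sigma=\theta+L$. These data have $G=1$. By the symmetry of $a_h$ and (4.3) for both problems,
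$$
(\theta+L)|\Omega|(A-A_h)=\mathcal R(\psi_h)=\mathcal R(Q_h\psi)+\mathcal O(Gh^2/L).
$$
We estimate the three terms of $\mathcal R(Q_h\psi)$ using Lemmas 2.1 and 3.3. Since $[\Pi\psi]\le CL^{5/6}$, the first is
$$
(\mathcal Dy,\Pi\psi)+(\mathcal Dy,Q^\circ\psi-\psi)=\mathcal O\big(G(h^2/L+hL^{1/3})\big).
$$
The second is $\mathcal O(GhL^{1/2})$. In the third, replacing $\nabla_wQ_h\psi$ by $\nabla\psi$ costs at most $CL^2h^2\|p\|_2\|\psi\|_2\le CGh^2/L$. By (3.8), what remains is
$$
\ell^2(\nabla p-I_h\nabla p,\nabla\psi)=-(\mathcal My-Q^\circ\mathcal My,\psi-Q^\circ\psi)=\mathcal O(Gh^2/L).
$$
Finally, $hL^{1/3}=(h^2/L)^{1/3}(h^{1/2}L)^{2/3}\le h^2/L+h^{1/2}L$. Division by $\theta+L$ gives the claim.

*Case $L\ge1$.* Now (4.2) and $\|p\|_2\le CG$ give $\|e\|_{a_h}\le CGLh$. Thus $\|e^\circ\|\le C\|\nabla_we\|\le CGh$, and $\|p-p_h^\circ\|\le CGh$. ∎

**Theorem 4.1.** *Assume (R). For all $n\ge1$, the solution of (2.1) satisfies*
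$$
\|\nabla\mathbf u^n-\nabla_w\mathbf u_h^n\|+\|\Pi(p^n-p_h^{\circ,n})\|\le CG^nh^{1/2},
$$
$$
|\langle p^n-p_h^{\circ,n}\rangle|\le CG^nh^{1/2}+C\sum_{k=1}^nG^{n,k}\,\mathcal E(\ell_{n-k+1}).
$$

*Proof.* The function $L^2\mathcal E(L)$ is increasing and $\mathcal E(L)/L$ is decreasing. Therefore $\mathcal E(L)\le8(\ell_n/L)^2\mathcal E(\ell_n)$ for $L\le2\ell_n$. Apply Lemma 2.2 to the bounds of Lemma 4.1 and superpose. ∎

Everything that the scheme loses beyond $h^{1/2}$ is thus contained in one number per time step.

### 4.2 The correction and its implementation

The computed level is accurate for wide layers, and (3.9) is accurate for thin ones. We blend the two at the width $h^{3/4}$.

Let $\Phi^{(j)}$ be the coefficient of $\xi^j$ in $\sum_i\exp(-d_i\sqrt{1-\xi}/\ell_1)$. Define $A_*^n$ by the scalar recursion
$$
c_0|\Omega|A_*^n+\sqrt{m\kappa\Delta t}\,|\partial\Omega|\sum_{k=1}^n\gamma_{n-k}A_*^k=\sum_{k=1}^n\Big(|\Omega|\Delta t\,s^k+m\big(p_D^k-p_{U,h}^k,\Phi^{(n-k)}\big)\Big).\tag{4.4}
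$$
With $b^n=A_*^n-\langle p_h^{\circ,n}\rangle$ and $b^0=r^0=0$, define $r^n$ by
$$
\big(1+\ell_1^2h^{-3/2}\big)r^n=r^{n-1}+b^n-b^{n-1}.\tag{4.5}
$$

**Theorem 4.2.** *Assume (R). For all $\lambda\ge0$, $c_0\ge0$, $\kappa>0$, $\Delta t>0$, and $n\ge1$,*
$$
\|p^n-(p_h^{\circ,n}+r^n)\|\le CG^nh^{1/2}.
$$

*Proof.* For step data, $r^n=r^{[n]}$, where
$$
r(\ell)=\frac{h^{3/2}}{h^{3/2}+\ell^2}(A_*-A_h),\qquad A_*(\ell)=\frac{|\Omega|\sigma+(p_D-p_{U,h},\Phi)}{\theta|\Omega|+\ell|\partial\Omega|}.
$$
For every hyperplane $H$ and $v\in H^1(K)$, scaling gives
$$
\|v\|_{L^2(K\cap H)}^2\le C\big(h^{-1}\|v\|_K^2+h\|\nabla v\|_K^2\big).
$$
By (2.5), $p_U-p_{U,h}$ is therefore $\mathcal O(Gh^{1/2})$ in $L^2$ on almost every slice $\{d_j=t\}$. Integrating in $t$, we get $|(p_U-p_{U,h},\Phi)|\le CGh^{1/2}L$. Lemma 3.4 now gives
$$
|A_*-A|\le CG(L^{2/3}+h^{1/2})
$$
for $L\le1$. This also holds for $L\ge1$, because then $A$ and $A_*$ are $\mathcal O(G)$.

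Since $|h^{3/2}+\ell^2|\ge c(h^{3/2}+L^2)$ and $L^2\mathcal E(L)\le h^2$, Lemma 4.1 yields
$$
|A_h+r-A|=\left|\frac{\ell^2(A_h-A)+h^{3/2}(A_*-A)}{h^{3/2}+\ell^2}\right|\le CG\left(h^{1/2}+\frac{h^2+h^{3/2}L^{2/3}}{h^{3/2}+L^2}\right)\le CGh^{1/2}.
$$
Combine this with the bound for $\Pi(p-p_h^\circ)$, apply Lemma 2.2, and superpose. ∎

The number $r^n$ is added only to the output and is not fed back into (2.1). The matrices and solvers of [4] are therefore unchanged. Besides the convolutions in (4.4), the correction needs $p_{U,h}^k$. This costs one Stokes-type solve for each linearly independent body force, and none if $\mathbf f=0$.

## 5 Lower bounds and examples

The examples in this section are treated analytically.

### 5.1 Sharpness on quasi-uniform meshes

**Theorem 5.1.** *Assume (R). Consider the first step with $\ell=\ell_1$, $\mathbf f=0$, $p_D=0$, and $\sigma=\theta+\ell$, so that $G^1=1$. There are $c_1,\epsilon_0,h_0>0$, depending only on $\Omega$ and the mesh regularity, such that for $h\le h_0$*
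$$
\langle p_h^{\circ,1}-p^1\rangle\ge c\,\mathcal E(\ell)
$$
*whenever (i) $\ell\le c_1h$, or (ii) $\ell\le h^{3/4}$ and $\epsilon\le\epsilon_0$. Moreover, if $\ell=h$, then $\|p^1-Q^\circ p^1\|\ge ch^{1/2}$ for all $\lambda$ and $c_0$.*

*Proof.* All quantities are real. With $k_\Omega=|\partial\Omega|/|\Omega|$, Lemma 3.4 gives
$$
A=\frac\sigma{\theta+k_\Omega\ell}+\mathcal O\Big(\frac{\ell^{5/3}}{\theta+\ell}\Big),\tag{5.1}
$$
so $c\le A\le C$ for small $h_0$. The discrete level satisfies
$$
\sigma|\Omega|A_h=\max_{q\in W_h^0}\big(2\sigma(1,q^\circ)-a_h(q,q)\big).\tag{5.2}
$$
Multiples of $1_h$ give $A_h\ge\sigma/(\theta+C\ell^2/h)$. Choose $c_1\le1$ with $Cc_1\le k_\Omega/2$. For $\ell\le c_1h$, subtracting (5.1) yields
$$
A_h-A\ge(c-C\ell^{2/3})\frac\ell{\theta+\ell^2/h},
$$
which proves (i).

Now let $c_1h\le\ell\le h^{3/4}$. Fix a small ball centered in the interior of the first face. In it, $\phi=\phi_1+\mathcal O(e^{-c/\ell})$. The elements in the ball on which $d_1\le\ell+h$ have total volume at least $c\ell$. On each of them, $\phi_1$ is a monotone function of $d_1$ with slope at least $c/\ell$ in modulus, so
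$$
\|\phi_1-Q^\circ\phi_1\|_K\ge c(h/\ell)|K|^{1/2}.
$$
Also, $w=-A$, and (3.7) gives $\|\nabla(y+A\phi)\|\le C\ell^{-1/6}$. Hence, for small $h_0$,
$$
\|y-Q^\circ y\|\ge ch\ell^{-1/2}-Ch\ell^{-1/6}\ge c'h\ell^{-1/2}.\tag{5.3}
$$
For $\ell=h$, this is the last assertion.

Taking $q=Q_hp$ in (5.2) and using $a(p,p)=\sigma|\Omega|A$, we obtain
$$
\sigma|\Omega|(A_h-A)\ge-(\mathcal Dy,y)=\theta\|y-Q^\circ y\|^2+(1-\theta)((\mathcal B-\mathcal B_h)y,y).
$$
By (2.3) and (3.7), $(\mathcal By,y)\ge\|y\|^2-C\epsilon\ell^{5/3}$. The concave function $(1+\epsilon)x/(\epsilon+x)$ lies below its tangent at $x=1$, so $\mathcal B_h\le(Q^\circ+\epsilon S_h)/(1+\epsilon)$. By (2.8), $(S_hy,y)\le\|y\|^2+Ch^2/\ell$. Consequently,
$$
((\mathcal B-\mathcal B_h)y,y)\ge\tfrac12\|y-Q^\circ y\|^2-C\epsilon\big(h^2/\ell+\ell^{5/3}\big).
$$
Since $\ell^{5/3}\le h^2/\ell$, (5.3) gives $A_h-A\ge ch^2/(\ell\sigma)\ge c\mathcal E(\ell)$ for small $\epsilon_0$. ∎

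For $\ell\ge h^{3/4}$ we have $\mathcal E(\ell)\le h^{1/2}$. For nearly incompressible solids, (1.2) therefore describes the worst first-step level error over the whole parameter range, up to constant factors and $\mathcal O(h^{1/2})$. The last assertion shows that no piecewise constant pressure can improve the order in Theorem 4.2.

### 5.2 Convergence to a mesh-dependent limit

Let $d=2$, and obtain $\mathcal T_h$ by dividing each triangle of a fixed triangulation $\mathcal T_0$ into $M^2$ congruent triangles in the standard way. For a boundary edge $\Gamma_i$ of $\mathcal T_0$, let $K_i$ be its triangle, $\Sigma_i$ the sum of the squared side lengths of $K_i$, and $\langle\cdot\rangle_i$ the mean over $\Gamma_i$. Set
$$
\omega_i=\left(\frac{48\big(|\Gamma_i|^2\Sigma_i+16|K_i|^2\big)}{\Sigma_i\big(3\Sigma_i-4|\Gamma_i|^2\big)}\right)^{1/2}.
$$

**Theorem 5.2.** *If $c_0=0$ and $s=0$, then, with $C$ depending only on $\mathcal T_0$,*
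$$
\Big\|p^n-p_U^n-\frac{\sum_i|\Gamma_i|\langle p_D^n-p_U^n\rangle_i}{\sum_i|\Gamma_i|}\Big\|\le CG^n\ell_n^{1/2},
$$
$$
\Big\|p_h^{\circ,n}-p_U^n-\frac{\sum_i\omega_i\langle p_D^n-p_U^n\rangle_i}{\sum_i\omega_i}\Big\|\le CG^n\Big(h^{1/2}+\frac{\ell_n}h\Big).
$$

*Proof.* The first estimate is Theorem 3.1. For the second, we construct the layer that the scheme uses in place of $\phi$.

Suppose that $q^\circ=0$, and let $\mathbf q$ list the three edge values of $q$ on $K$. The outward fluxes of $\nabla_wq$ are $\mathsf A\mathbf q$, and $\|\nabla_wq\|_K^2=\mathbf q^*\mathsf A\mathbf q$. Here $\mathsf A^{-1}$ is the Gram matrix of the fields $(\mathbf x-\mathbf x_j)/(2|K|)$, with $\mathbf x_j$ the vertices. It depends only on the shape of $K$. For $K_i$, with $\Gamma_i$ as the first edge, direct integration gives
$$
b_1:=\frac1{(\mathsf A^{-1})_{11}}=\frac{48|K_i|}{3\Sigma_i-4|\Gamma_i|^2},\qquad b_2:=\mathsf A_{11}=\frac{|\Gamma_i|^2}{|K_i|}+\frac{16|K_i|}{\Sigma_i}.
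$$
Thus $\omega_i=\sqrt{b_1b_2}$. Since $\mathsf A$ is positive definite, $b_1\le b_2$, and
$$
\eta=\frac{\sqrt{b_2}-\sqrt{b_1}}{\sqrt{b_2}+\sqrt{b_1}}\in[0,1).
$$

Extend the refinement of $K_i$ periodically to the half-plane bounded by the line through $\Gamma_i$. Number the rows by $k=0,1,\dots$, and number the edges of each triangle by their direction. With $\mathbf i=(1,0,0)^T$, give the triangles of row $k$ the edge values
$$
\tfrac12\eta^k\big((1+\eta)b_1\mathsf A^{-1}\mathbf i\pm(1-\eta)\mathbf i\big).
$$
The plus sign is used when the first edge lies on the side of the row nearer to $\Gamma_i$. The first entries are $\eta^k$ and $\eta^{k+1}$, and the other entries agree, so the values are single-valued. Multiplication by $\mathsf A$ shows that the fluxes cancel on edges of the second and third directions, and equal $\omega_i\eta^k$ and $-\omega_i\eta^{k+1}$ on first edges. They therefore cancel on all interior edges and equal $\omega_i$ on boundary edges.

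Keep these values on the fine edges in $\Gamma_i$ or inside $K_i$, set all others to zero, and sum over $i$. This defines $\chi\in W_h$ with $\chi^\circ=0$, $\chi^\partial=1$ on $\partial\Omega$, and $\|\nabla_w\chi\|\le Ch^{-1/2}$. The truncation changes only $\mathcal O(1)$ fluxes in row $k$, each by $\mathcal O(\eta^k)$. Hence every $v\in W_h$ with $v^\circ=0$ and edge values $v_F$ satisfies
$$
(\nabla_wv,\nabla_w\chi)=\sum_i\omega_i\sum_{F\subset\Gamma_i}v_F+\mathcal O\big(\max_F|v_F|\big),\qquad\max_F|v_F|\le C\|\nabla_wv\|.\tag{5.4}
$$

Consider (2.10) with $\theta=\sigma=0$ and $L\le h$. Testing with $1-\chi$ gives $(\nabla_wp_h,\nabla_w\chi)=0$. Since $A_0=0$, (4.1) gives
$$
\|\nabla_wp_h\|\le CGh^{-1/2},\qquad\|p_h^\circ-Q^\circ p_U-A_h\|\le CG(h+Lh^{-1/2}).
$$
Set $v=\{0,\,p_h^\partial-Q^\partial p_U-A_h\}$. By (2.2), $\|\nabla_w(p_h-v)\|\le CG(1+Lh^{-3/2})$, and in particular $\|\nabla_wv\|\le CGh^{-1/2}$. Now (5.4) yields
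$$
M\sum_i\omega_i\big(\langle p_D-p_U\rangle_i-A_h\big)=\mathcal O\big(G(h^{-1/2}+Lh^{-2})\big).
$$
Since $M$ is comparable to $h^{-1}$, the stationary version of the second estimate holds with the bound $CG(h^{1/2}+L/h)$. For $L\ge h$ it holds because $\|p_h^\circ\|\le CG$ by Lemmas 3.3 and 4.1. Apply Lemma 2.2 and superpose. ∎

The weight $\omega_i$ depends on the shape of $K_i$ but not on its size. In effect, the scheme counts boundary edges, whereas the exact solution measures their length.

For example, let $\mathcal T_0$ be the single triangle with vertices $(0,0)$, $(1,0)$, $(0,1)$, and take gravity $\mathbf f=(0,-1)$ with $p_D=0$. Then $p_U=\frac13-x_2$, and the weights are $2\sqrt3$ on the legs and $6$ on the hypotenuse. As $h\to0$ and $\ell_n/h\to0$,
$$
p^n\to\frac{\sqrt2}4-x_2,\qquad p_h^{\circ,n}\to\frac{\sqrt3-1}2-x_2\qquad\text{in }L^2(\Omega).
$$
The mesh is uniform and the computed limit is smooth, but it is wrong at every point. Sudden loading is not the cause: for $\mathbf f=(0,-t)$ and fixed $t_n$, both limits are simply multiplied by $t_n$.

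### 5.3 Other discretizations

Take $\mathbf f=0$, $s=0$, $p_D=1$, a fixed $\lambda$, and one step with $\Delta t=1$. After elimination of the displacement, the unknowns of (2.1) uniquely minimize a function
$$
|X_0\mathbf x-\mathbf b_0|^2+c_0|X_1\mathbf x-\mathbf b_1|^2+\kappa|X_2\mathbf x-\mathbf b_2|^2,\tag{5.5}
$$
where the matrices $X_j$ and vectors $\mathbf b_j$ do not depend on $c_0$ or $\kappa$. The same is true of conforming Galerkin methods of any degree on any fixed mesh.

**Proposition 5.1.** *Assume (R), and suppose that the pressure computed by a method is a fixed affine function of the unique minimizer of (5.5). Then, along $c_0=\kappa^a$ with $a=\frac14$ or $a=\frac34$, its $L^2$ error tends to a limit of at least $\frac12|\Omega|^{1/2}$ as $\kappa\to0$.*

*Proof.* By Theorem 3.1, $p^1\to0$ for $a=\frac14$ and $p^1\to1$ for $a=\frac34$. It suffices to show that the minimizer has the same limit in both cases. This is a known property of weighted least squares [2, 14], and we include the argument.

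By the Cauchy–Binet formula, the minimizer is a weighted average of the solutions of the nonsingular square subsystems of the stacked system. A subsystem $X_B$ containing $n_j$ rows of $X_j$ has weight proportional to
$$
\det(X_B)^2c_0^{n_1}\kappa^{n_2}=\det(X_B)^2\kappa^{a(n_1+n_2)+(1-a)n_2}.
$$
Extending a row basis of $X_0$ first by rows of $X_1$ and then by rows of $X_2$ minimizes $n_1+n_2$ and $n_2$ simultaneously. The dominant subsystems, and hence the limit, are therefore the same for all $a\in(0,1)$. ∎

The correction (4.4)–(4.5) lies outside this class because it contains $\sqrt\kappa$ explicitly.

## 6 Conclusions

We have determined how the level of the fluid pressure is selected in a clamped and drained poroelastic body. For small permeability, it is set by a balance between storage and drainage through the boundary layer. When the storage is small and the layer is unresolved, the lowest-order WG scheme replaces the drainage law by a mesh-dependent one. The resulting error fills the domain, causes no oscillations, and does not show in the displacement estimate. It belongs to the discrete solution itself, so no solution-preserving regularization or preconditioner can remove it.

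This constant is the only obstruction to parameter-free convergence. Correcting it by (4.4)–(4.5) gives the optimal uniform order $h^{1/2}$ without changing the linear systems.

The analysis assumes constant coefficients, a spatially uniform source, quasi-uniform meshes, a convex domain, and, in three dimensions, estimate (R). Nonconvex domains, variable permeability, and partially drained boundaries remain to be studied.
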